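\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
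\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Small deviations of generalized Wiener bridges\\[1mm]
in the uniform norm and in $L^p$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ be a Wiener process or a Wiener bridge on $[0,1]$, and let
$Y_t=X_t-\sum_{i=1}^d g_i(t)\int_0^1g_i'\,\dd X$, where $g_1,\dots,g_d$ are
orthonormal in the Cameron--Martin space of $X$. For $1\leq p\leq\infty$ we study
the ratio $\PP(\|Y\|_p\leq\eps)/\PP(\|X\|_p\leq\eps)$. We prove that, for small
$\eps$ and with no further assumption on $g$, it lies within a factor $C_p^d$ of an
explicit product over the Karhunen--Lo\`eve eigenvalues. We then find its exact
asymptotics under a convergence condition on the blow-ups of $g'$ at scale $\eps^2$.
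Every $g$ satisfies this condition along subsequences. The constant is expressed by
the density at zero of a functional of a diffusion process. As an application we
obtain the exact lower tail asymptotics of the limit law of the Kolmogorov--Smirnov
statistic with efficiently estimated parameters for the normal, exponential, Weibull,
Laplace, logistic and Cauchy families.
\end{abstract}

\section{Introduction}

This paper deals with the probability that a generalized Wiener bridge stays in a
small ball of a non-Hilbert norm. Barczy and Lovas \cite{BL} found the
Karhunen--Lo\`eve (KL) expansion of $B_t-g(t)\int_0^1g'\,\dd B$, where $B$ is a
Wiener process and $g\in C^2[0,1]$ satisfies $g(0)=0$ and $\int_0^1(g')^2=1$. They
name two uses of such expansions: goodness-of-fit tests with estimated parameters
(Darling \cite{Dar}, Kac, Kiefer and Wolfowitz \cite{KKW}, Durbin \cite{Dur}) and
small deviations.

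In the $L^2$-norm the eigenvalues lead to exact small deviation asymptotics. This
was carried out for smooth one-dimensional perturbations (Nazarov \cite{Naz}), for
the Kac--Kiefer--Wolfowitz processes (Nazarov and Petrova \cite{NP1}), and for
smooth finite-dimensional perturbations and several Durbin processes (Petrova
\cite{Pet}); see the survey \cite{NP2}. Much less is known for other norms, including
the uniform norm of the Kolmogorov--Smirnov test. Exact asymptotics are available
for the Wiener process and bridge themselves (Borovkov and Mogul'skii \cite{BM},
Fatalov \cite{Fat}). The logarithmic asymptotics is not affected by finitely many
linear conditions, by an inequality of Li \cite{Li}. Upper tails with estimated
parameters were found by Tyurin \cite{Tyu}. A generalized bridge, however, is usually
not Markov, and its law is singular to that of the original process. We know of no
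earlier result that gives even the order of its small deviations for general $g$ and
$p\ne2$.

Let $\|\cdot\|_p$ be the norm of $L^p[0,1]$, and write $x^{\otimes2}:=xx^\top$ for
$x\in\RR^d$. Let $X$ be either a standard Wiener process $B$ (the \emph{free case})
or the Wiener bridge $B_t-tB_1$ (the \emph{tied case}). Let $d\in\NN$, and let
$g:[0,1]\to\RR^d$ be absolutely continuous, with derivative $h:=g'$, such that
\begin{equation}\label{ass}
 g(0)=0,\qquad \int_0^1h(t)^{\otimes2}\,\dd t=I_d,\qquad
 \text{and $g(1)=0$ in the tied case.}
\end{equation}
Put
\begin{equation}\label{defY}
 \xi:=\int_0^1h\,\dd X,\qquad Y_t:=X_t-g(t)^\top\xi,\qquad
 Q_p(\eps):=\frac{\PP(\|Y\|_p\leq\eps)}{\PP(\|X\|_p\leq\eps)} .
\end{equation}
The vector $\xi$ is standard normal and independent of $Y$, so $Y$ is $X$ conditioned
on $\xi=0$. In the tied case, with $h$ the orthonormalized score function of a
parametric family on the quantile scale, $Y$ is the limit of the empirical process
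with efficiently estimated parameters \cite{Dur}. For $p=\infty$ the denominator in
\eqref{defY} is classical: as $\eps\downarrow0$,
\begin{equation}\label{classical}
 \PP(\|X\|_\infty\leq\eps)\sim\frac4\pi\,\ee^{-\pi^2/(8\eps^2)}\ \ \text{(free)},\qquad
 \PP(\|X\|_\infty\leq\eps)\sim\frac{\sqrt{2\pi}}{\eps}\,\ee^{-\pi^2/(8\eps^2)}\ \ \text{(tied)}.
\end{equation}
For finite $p$ see \cite{BM}, \cite{Fat} or Remark \ref{RemDen}.

The KL eigenvalues of $X$ are $\omega_k^{-2}$, $k\in\NN$, with
$\omega_k=(k-\frac12)\pi$ in the free case and $\omega_k=k\pi$ in the tied case.
Let $\lambda_1\geq\lambda_2\geq\dots$ be those of $Y$. We use the following
well-known identity (compare \cite{Dar}, \cite{Naz}, \cite{Pet}).

\begin{Pro}\label{ProDet}
Let $h_k:=\sqrt2\int_0^1h(t)\cos(\omega_kt)\,\dd t$. For $z>0$,
\[
 D(z):=\prod_{k=1}^\infty\frac{1+z\lambda_k}{1+z\omega_k^{-2}}=\det M(z),
 \qquad\text{where}\qquad
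 M(z):=\sum_{k=1}^\infty\frac{\omega_k^2}{\omega_k^2+z}\,h_k^{\otimes2}.
\]
\end{Pro}

Our first result says that the KL eigenvalues govern the small deviations of $Y$ in
every $L^p$-norm, the uniform norm included.

\begin{Thm}\label{ThmOrder}
For each $p\in[1,\infty]$ there are constants $C_p<\infty$ and $\eps_p>0$, depending
only on $p$, such that for all $d\in\NN$, all $g$ satisfying \eqref{ass} and all
$\eps\in(0,\eps_p]$,
\[
 C_p^{-d}\,D(\eps^{-4})^{-1/2}\;\leq\;Q_p(\eps)\;\leq\;C_p^{d}\,D(\eps^{-4})^{-1/2}.
\]
\end{Thm}

All proofs are collected in Section \ref{Proofs}.

\begin{Rem}
By Theorem \ref{ThmOrder}, the order of $Q_p(\eps)$ does not depend on $p$. Since
$M(z)\to0$ as $z\to\infty$, we always have $Q_p(\eps)\to\infty$. The interlacing
inequality $\lambda_k\geq\omega_{k+d}^{-2}$ becomes an equality when $\xi$ consists
of the first $d$ KL coefficients of $X$. Hence, uniformly in $d\leq\eps^{-2}$ and
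$\eps\leq\eps_p$,
\[
 \sup_g\,\log Q_p(\eps)=d\log\frac1{d\eps^2}+O(d).
\]
For $d=1$ the largest order $\eps^{-2}$ occurs exactly when
$\sum_k\omega_k^2h_k^2<\infty$. This means that $g$ is in the range of the covariance
operator of $X$, or equivalently that $0$ is an eigenvalue of the covariance operator
of $Y$, a possibility noted in \cite{Naz} and \cite{BL}.
\proofend
\end{Rem}

The exact asymptotics does depend on $p$, through a diffusion process. Let
$V(x):=a_p|x|^p$ if $p<\infty$. If $p=\infty$, let $V:=0$ on $[-1,1]$ and $V:=\infty$
elsewhere. Let $E_0$ and $\psi>0$ be the lowest eigenvalue and the normed
eigenfunction of $\cH:=-\frac12\frac{\dd^2}{\dd x^2}+V$. For $p=\infty$ this is the
Dirichlet operator on $(-1,1)$, and $\psi(x)=\cos(\pi x/2)$. For $p<\infty$ we fix
$a_p>0$ by the condition $\int|x|^p\psi(x)^2\,\dd x=1$, which is possible by scaling.
Consider
\begin{equation}\label{SDE}
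 \dd U_s=\frac{\psi'}{\psi}(U_s)\,\dd s+\dd W_s,
\end{equation}
with $W$ a Wiener process. For $p=\infty$ this is the taboo process of Knight
\cite{Kni}. We write $(U_s)_{s\in\RR}$ for the stationary solution, whose marginal
density is $\psi^2$, and put
\[
 R_p(s):=\EE(U_0U_s),\qquad K_p(s):=\tfrac12R_p''(|s|)\quad(s\ne0),\qquad
 \sigma_p^2:=\int_\RR R_p(s)\,\dd s .
\]
We shall see that $K_p$ is positive, bounded and exponentially decaying, and that
\begin{equation}\label{sigma}
 \sigma_\infty^2=\frac{4(15-\pi^2)}{3\pi^4}.
\end{equation}

Extend $h$ to $\RR$ by its cosine series $\sqrt2\sum_kh_k\cos(\omega_kt)$. Thus $h$
is even about $0$; about $1$ it is odd in the free case and even in the tied case.
Extend $g$ as the primitive of $h$. For an interval $I$ and
$\phi\in L^2_{\rm loc}(\RR;\RR^d)$ define
\[
 \cE_I(\phi):=\int_I\int_\RR K_p(u)\big(\phi(s+u)-\phi(s)\big)^{\otimes2}\,\dd u\,\dd s,
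\]
and let
\[
 \Sigma_p(\eps):=\int_0^1\int_\RR K_p(u)\big(h(t+\eps^2u)-h(t)\big)^{\otimes2}\,\dd u\,\dd t .
\]
This matrix is positive definite by \eqref{ass}.

Take $\eps_n\downarrow0$ and invertible $d\times d$ matrices $A_n$. The
\emph{blow-up} of $h$ at $t\in[0,1]$ is
\[
 h_{n,t}(s):=A_n\Big(h(t+\eps_n^2s)-\frac12\int_{-1}^1h(t+\eps_n^2u)\,\dd u\Big),
 \qquad s\in\RR .
\]
Two sequences $(t_n)$, $(t_n')$ in $[0,1]$ are called \emph{separated} if
$\eps_n^{-2}|t_n-t_n'|\to\infty$. We consider three conditions.
\begin{itemize}
\item[(P1)] $\eps_n^{-2}A_n\Sigma_p(\eps_n)A_n^\top$ converges to a positive definite
 matrix $\Sigma$.
\item[(P2)] There is a finite or countable list of pairwise separated sequences
 $(t_{j,n})_n$, $j=0,1,\dots$, with $t_{0,n}=0$ and $t_{1,n}=1$, such that for each
 $j$ the blow-ups $h_{n,t_{j,n}}$ converge weakly in $L^2_{\rm loc}$ to a function
 $\phi_j$, called a \emph{profile}.
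\item[(P3)] If, along a subsequence, $(t_n)$ is separated from every listed sequence,
 then $h_{n,t_n}\to0$ weakly in $L^2_{\rm loc}$ along that subsequence.
\end{itemize}
To the profiles we attach independent processes $U^j$ with time sets $D_j$.
\begin{itemize}
\item $D_0:=[0,\infty)$, and $U^0$ solves \eqref{SDE} with $U^0_0=0$.
\item $D_1:=(-\infty,0]$, and $(U^1_{-s})_{s\geq0}$ solves \eqref{SDE}. It starts
 from $0$ in the tied case and from the density $\psi/\int\psi$ in the free case.
\item For $j\geq2$, $D_j:=\RR$ and $U^j$ is a copy of $U$.
\end{itemize}
With the cut-off functions $\zeta_m(s):=\min\{1,(m+1-|s|)^+\}$, set
\[
 J_j:=\lim_{m\to\infty}\int_{D_j}\phi_j\,\dd(\zeta_mU^j),\qquad
 \Gamma:=\Sigma-\sum_j\cE_{D_j}(\phi_j).
\]

\begin{Thm}\label{ThmExact}
Let $p\in[1,\infty]$, and let $g$ satisfy \eqref{ass}.
\begin{itemize}
\item[\rm(i)] Assume {\rm(P1)--(P3)}. Then the limits $J_j$ and the sum $\sum_jJ_j$
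 exist in mean square, and $\Gamma$ is positive semi-definite. If $G$ is a centered
 normal vector with covariance $\Gamma$, independent of the $U^j$, then
 $G+\sum_jJ_j$ has an even log-concave density $q$, and
 \[
  Q_p(\eps_n)\sim(2\pi)^{d/2}\,q(0)\,|\det A_n|\,\eps_n^{-d},\qquad n\to\infty .
 \]
\item[\rm(ii)] Every sequence $\eps_n\downarrow0$ has a subsequence along which
 {\rm(P1)--(P3)} hold with $A_n=\eps_n\Sigma_p(\eps_n)^{-1/2}$.
\end{itemize}
\end{Thm}

The corollaries below need no subsequences; they hold as $\eps\downarrow0$. In the
first one all profiles vanish.

\begin{Cor}\label{CorGauss}
Let $p\in[1,\infty]$. If
\begin{equation}\label{Zyg}
 \sup_{t\in\RR,\ 0\leq\delta\leq\eps^2}
 \big|\Sigma_p(\eps)^{-1/2}\big(g(t+\delta)-2g(t)+g(t-\delta)\big)\big|=o(\eps),
\end{equation}
then $Q_p(\eps)\sim(\det\Sigma_p(\eps))^{-1/2}$. In particular, if $g$ belongs to the
Sobolev space $H^2[0,1]$ and, in the free case, $g'(1)=0$, then
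\[
 Q_p(\eps)\sim(\sigma_p\eps^2)^{-d}\Big(\det\int_0^1g''(t)^{\otimes2}\,\dd t\Big)^{-1/2}.
\]
\end{Cor}

For the processes studied in \cite{BL} we get closed formulas.

\begin{Cor}\label{CorBL}
Let $X=B$, $d=1$ and $g\in C^2[0,1]$. Then
\[
 \PP\Big(\sup_{t\in[0,1]}|Y_t|\leq\eps\Big)\sim
 \begin{cases}
 \dfrac{\sqrt{2\pi}}{|g'(1)|}\,\eps^{-1}\,\ee^{-\pi^2/(8\eps^2)}&\text{if }g'(1)\ne0,\\[4mm]
 \dfrac{2\sqrt3\,\pi}{\sqrt{15-\pi^2}\;\|g''\|_2}\,\eps^{-2}\,\ee^{-\pi^2/(8\eps^2)}
  &\text{if }g'(1)=0.
 \end{cases}
\]
\end{Cor}

Score functions are often unbounded, and then the profiles at the endpoints matter.
For the families below they produce only two constants. Let
\[
 J:=\int_0^\infty\frac{U^0_s}{s}\,\dd s
\]
(convergent in mean square), and let $J'$ be an independent copy. Let $b_p$ and
$\tb_p$ be $\sqrt{2\pi}$ times the values at $0$ of the log-concave densities of $J$
and of $J+J'$, respectively. These numbers depend only on $p$. We have closed forms
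for them only when $p=2$; see the Appendix.

\begin{Cor}\label{CorGOF}
Let $p\in[1,\infty]$ and let $X$ be the Wiener bridge. If $h$ is the orthonormalized
score function of one of the following families, then $Q_p(\eps)$ is asymptotically
equivalent to the expression shown.
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{ll|l}
 \text{family}&\text{estimated parameters}&Q_p(\eps)\sim\\ \hline
 \text{normal}&\text{mean}&2\,\tb_p\,\eps^{-1}\sqrt{\log(1/\eps)}\\
 \text{normal}&\text{variance}&2^{-1/2}\,\tb_p\,\eps^{-1}\\
 \text{normal}&\text{mean, variance}&2^{-1/2}\,b_p^2\,\eps^{-2}\sqrt{\log(1/\eps)}\\
 \text{exponential}&\text{scale}&b_p\,\eps^{-1}\\
 \text{Weibull}&\text{scale, shape}&6^{-1/2}\,\pi\,b_p^2\,\eps^{-2}\\
 \text{Laplace}&\text{location, scale}&\sqrt{\pi/2}\;\psi(0)^2\,\tb_p\,\eps^{-2}\\
 \text{logistic}&\text{location, scale}&\sqrt{(3+\pi^2)/108}\;\sigma_p^{-1}\,\tb_p\,\eps^{-3}\\
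 \text{Cauchy}&\text{location, scale}&(2\pi\sigma_p)^{-2}\,\eps^{-4}
\end{array}
\]
\end{Cor}

For example, by \eqref{classical}, the limit law of the Kolmogorov--Smirnov
statistic for normality (\cite{KKW}, Lilliefors \cite{Lil}) has the lower tail
\[
 \PP(\|Y\|_\infty\leq\eps)\sim
 \sqrt\pi\,b_\infty^2\,\eps^{-3}\sqrt{\log(1/\eps)}\;\ee^{-\pi^2/(8\eps^2)} .
\]

\begin{Rem}
The proofs reverse the order of the two conditionings. We first confine $X$ to a
small ball, using a Feynman--Kac weight that preserves the Markov property, and then
study the density of $\xi$ at $0$. This density is log-concave. Hence covariance
bounds give its order, and weak convergence gives its asymptotics.

Several tools are borrowed. Ground states are the standard route to small deviations
of $B$ \cite{BM}, \cite{Fat}. Estimating sections of convex bodies by covariances is
due to Hensley \cite{Hen}. The exponential variable in \eqref{rho} is a device of
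Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}. The extraction of profiles follows
the concentration-compactness method of Lions \cite{Lio}. The slicing theorem of
Klartag and Lehec \cite{KL} is needed only for the form $C_p^d$ of the constant.
\proofend
\end{Rem}

\section{Proofs}\label{Proofs}

\noindent{\bf Proof of Proposition \ref{ProDet}.}
The covariance operators satisfy $\cC_Y=\cC_X-\sum_ig_i\otimes g_i$. Therefore
\[
 D(z)=\det\big(\delta_{ij}-z\langle g_i,(1+z\cC_X)^{-1}g_j\rangle\big)_{i,j\leq d}.
\]
The eigenfunctions of $\cC_X$ are $\sqrt2\sin(\omega_kt)$, and the coefficients of $g$
in this basis are $h_k/\omega_k$. So the matrix above is
$I_d-\sum_kz(\omega_k^2+z)^{-1}h_k^{\otimes2}$. It equals $M(z)$, because
$\sum_kh_k^{\otimes2}=I_d$.
\proofend

\bigskip

\noindent{\bf The confined process.}
In the lemmas, $c$ and $C$ are positive constants depending only on $p$ and on the
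order of the moment or cumulant considered. We write $a\asymp b$ for $cb\leq a\leq Cb$,
and $\|F\|_{(r)}:=(\EE|F|^r)^{1/r}$. For $T>0$ put
\[
 Z_s:=\sqrt T\,X_{s/T}\quad(0\leq s\leq T),\qquad H:=\int_0^TV(Z_s)\,\dd s,\qquad
 \dd\QQ_T:=\frac{\ee^{-H}}{\EE\ee^{-H}}\,\dd\PP .
\]
Under $\PP$, the process $Z$ is a Wiener process or bridge on $[0,T]$.

We use the following standard facts (see Simon \cite{Sim}). The operator $\cH$ has
discrete spectrum, and $E_0$ is simple. So $P_s:=\ee^{-s(\cH-E_0)}$ is a
positivity-preserving contraction of $L^2$ at distance at most $\ee^{-cs}$ from the
projection onto $\psi$. Its kernel is
\[
 P_s(x,y)=\ee^{sE_0}(2\pi s)^{-1/2}\ee^{-(x-y)^2/(2s)}\,
 \EE^s_{x,y}\ee^{-\int_0^sV},
\]
where $\EE^s_{x,y}$ refers to the Wiener bridge of length $s$ from $x$ to $y$. The
diffusion \eqref{SDE} has transition density $P_s(x,y)\psi(y)/\psi(x)$ and is
reversible.

\begin{Lem}\label{LemMix}
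There is $T_0\geq8$, depending only on $p$, such that the following hold under
$\QQ_T$ for $T\geq T_0$.
\begin{itemize}
\item[\rm(a)] If $I\subset[0,T]$ has length at most $4$, $u\in L^2(I)$ and $r\geq1$,
 then $\|\sup_I|Z|\|_{(r)}\leq C$ and $\|\int_Iu\,\dd Z\|_{(r)}\leq C\|u\|_{L^2(I)}$.
\item[\rm(b)] If $s<t$, and $F,F'\in[0,1]$ are functionals of $Z|_{[0,s]}$ and
 $Z|_{[t,T]}$, respectively, then $|\cov(F,F')|\leq C\ee^{-c(t-s)}$.
\item[\rm(c)] In total variation, $Z|_{[a,b]}$ is within $C\ee^{-c\min(a,T-b)}$ of
 $U|_{[a,b]}$; $Z|_{[0,b]}$ is within $C\ee^{-c(T-b)}$ of $U^0|_{[0,b]}$; and
 $Z_{T+\cdot}|_{[a-T,0]}$ is within $C\ee^{-ca}$ of $U^1|_{[a-T,0]}$.
\item[\rm(d)] For $s\in[1,T-1]$, and for $s=T$ in the free case, $Z_s$ has a density
 bounded by $C\ee^{-c|x|}$.
\end{itemize}
Statements {\rm(a)} and {\rm(b)} also hold for $U$, $U^0$ and $U^1$.
\end{Lem}

\noindent{\bf Proof.}
We have $V(x)\geq c(|x|-1)$. The mean absolute value of the linear function joining
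$x$ to $y$ is at least $(|x|+|y|)/4$. Since the supremum of a Wiener bridge has all
exponential moments,
\begin{equation}\label{kernel}
 \big(\EE^\ell_{x,y}\ee^{-2\int_0^\ell V}\big)^{1/2}\leq C\ee^{-c(|x|+|y|)},
 \qquad \tfrac12\leq\ell\leq8 .
\end{equation}
Put $u_s:=P_s(0,\cdot)$. In the free case let $v_s:=P_s1$ and $\beta:=\int\psi$. In
the tied case let $v_s:=u_s$ and $\beta:=\psi(0)$. By \eqref{kernel}, $u_{1/2}$ and
$v_{1/2}$ are in $L^2$. Hence, for $s\geq1$,
\begin{equation}\label{uv}
 \|u_s-\psi(0)\psi\|_{L^2}+\|v_s-\beta\psi\|_{L^2}\leq C\ee^{-cs},\qquad
 u_s(x)+v_s(x)+\psi(x)\leq C\ee^{-c|x|}.
\end{equation}
The second bound follows by splitting off a factor $P_{1/2}$. In particular
$N_T:=\langle u_s,v_{T-s}\rangle=\psi(0)\beta+O(\ee^{-cT})$, and $N_T\geq c$ for
$T\geq T_0$.

The pair $(Z_a,Z_b)$ has law
\begin{equation}\label{pair}
 N_T^{-1}u_a(x)P_{b-a}(x,y)v_{T-b}(y)\,\dd x\,\dd y,
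\end{equation}
where $u_0$ is the Dirac mass at $0$, and $v_0$ is $1$ or that Dirac mass. Given the
pair, the path in between is a Wiener bridge reweighted by $\ee^{-\int V}$, as it is
for the diffusion \eqref{SDE}. Now (d) follows from \eqref{uv}. To get (c), replace
$u_a$ or $v_{T-b}$ or both by their limits in \eqref{uv}, and use that $P_{b-a}$ is a
positivity-preserving contraction.

For (a), enlarge $I$ to an interval $[a,b]$ of length $\ell\in[1,8]$ such that each
of $a$ and $T-b$ is either $0$ or at least $1$. By \eqref{kernel}--\eqref{pair} and
the Cauchy--Schwarz inequality, every functional $F\geq0$ of $Z|_{[a,b]}$ has
expectation at most $C\sup_{x,y}\ee^{-c(|x|+|y|)}(\EE^\ell_{x,y}F^2)^{1/2}$. Gaussian
moment bounds give (a).

For (b) we may assume $1\leq s<t\leq T-1$. The expectation of $FF'$ is
$N_T^{-1}\langle u^F,P_{t-s}v^{F'}\rangle$, where $u^F$ depends only on $F$, $v^{F'}$
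only on $F'$, and $0\leq u^F\leq u_s$, $0\leq v^{F'}\leq v_{T-t}$. It therefore equals
$N_T^{-1}\langle u^F,\psi\rangle\langle\psi,v^{F'}\rangle+O(\ee^{-c(t-s)})$. Applying
this also with $F$, $F'$ or both replaced by $1$ gives (b). The last assertion
follows from (c) by letting $T\to\infty$.
\proofend

\bigskip

Since $(\cH-E_0)(x\psi)=-\psi'$, we have
\[
 R_p(s)=\langle x\psi,P_{|s|}(x\psi)\rangle,\qquad
 K_p(s)=\tfrac12\langle\psi',P_{|s|}\psi'\rangle .
\]
Both $x\psi$ and $\psi'$ are orthogonal to $\psi$. So $K_p$ is continuous, positive
and at most $C\ee^{-c|s|}$. Two integrations by parts give
\begin{equation}\label{Fourier}
 2\int_\RR K_p(s)(1-\cos\nu s)\,\dd s=\nu^2\int_\RR R_p(s)\cos(\nu s)\,\dd s,
 \qquad \int_\RR s^2K_p(s)\,\dd s=\sigma_p^2 .
\end{equation}
For $p=\infty$, the odd solution of $(\cH-E_0)y=x\psi$ is
$y=\frac1\pi(1-x^2)\sin\frac{\pi x}2-\frac2{\pi^2}x\cos\frac{\pi x}2$. Hence
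$\sigma_\infty^2=2\langle x\psi,y\rangle=\frac{20}{\pi^4}-\frac4{3\pi^2}$, which is
\eqref{sigma}.

\bigskip

\noindent{\bf Decomposition into blocks.}
Let $N:=\lfloor T\rfloor$. For $i\in\ZZ$ define the \emph{node} $s_i:=iT/N$ and the
interval $I_i:=[s_{i-1},s_{i+1}]$. Let $\chi_i$ be the tent function on $I_i$ with
$\chi_i(s_i)=1$, so that $\sum_i\chi_i=1$. Every $f\in L^2[0,T]$ is extended to $\RR$
in the same way as $h$, with $T$ in place of $1$. Put
\[
 w_i:=\min_a\|f-a\|_{L^2(I_i)},\qquad
 S_i:=\int_0^Tf\,\dd(\chi_iZ)=\int_0^Tf\chi_i\,\dd Z+\int_0^Tf\chi_i'Z\,\dd s .
\]
Then $S:=\int_0^Tf\,\dd Z=\sum_{i=0}^NS_i$, and each $S_i$ is centered by symmetry.

Subtracting from $f$ its mean over $I_i$ does not change $S_i$. Indeed,
$\int_0^T\dd(\chi_iZ)=0$ except for $i=N$ in the free case, and there the mean is $0$
because $f$ is odd about $T$. So Lemma \ref{LemMix}(a) gives
\begin{equation}\label{block}
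 \|S_i\|_{(r)}\leq Cw_i .
\end{equation}
We use the same notation, and the same bound, for a profile $\phi_j$ and the process
$U^j$, with the integers as nodes. Write $\kappa_r$ for the cumulant of order $r$.

\begin{Lem}\label{LemCum}
Let $F_1,\dots,F_r$, $r\geq2$, be functionals of the restrictions of $Z$ (or of $U^j$)
to $I_{i_1},\dots,I_{i_r}$. Then their joint cumulant satisfies
\[
 |\cum(F_1,\dots,F_r)|\leq C\ee^{-c\max_{k,l}|i_k-i_l|}\prod_l\|F_l\|_{(3r)} .
\]
Consequently, for real $f$ and every finite set $\mathcal I$ of indices,
\begin{equation}\label{moment}
 \Big|\kappa_r\Big(\sum_{i\in\mathcal I}S_i\Big)\Big|\leq C\sum_{i\in\mathcal I}w_i^r,
 \qquad
 \Big\|\sum_{i\in\mathcal I}S_i\Big\|_{(r)}\leq C\Big(\sum_{i\in\mathcal I}w_i^2\Big)^{1/2}.
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Split the indices into two groups at their largest gap, whose length is at least
$\max|i_k-i_l|/(r-1)$. Davydov's inequality \cite{Dav} states that
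$|\cov(F,F')|\leq C\alpha^{1/3}\|F\|_{(3)}\|F'\|_{(3)}$, where $\alpha$ is the strong
mixing coefficient. By Lemma \ref{LemMix}(b), every joint moment therefore factorizes
over the two groups up to an error of the stated form. With exact factorization the
cumulant would vanish. This proves the first claim. For \eqref{moment}, use
multilinearity, \eqref{block} and $w_{i_1}\cdots w_{i_r}\leq\sum_lw_{i_l}^r$, and then
express even moments through cumulants.
\proofend

\begin{Lem}\label{LemVar}
Let $T\geq T_0$ and let $f\in L^2[0,T]$ be real. Under $\QQ_T$,
\[
 \var S\;\asymp\;\sum_{i=0}^Nw_i^2\;\asymp\;\cE_{[0,T]}(f)\;\asymp\;
 \int_0^T\int_\RR\ee^{-|u|}\big(f(s+u)-f(s)\big)^2\,\dd u\,\dd s .
\]
\end{Lem}

\noindent{\bf Proof.}
We have $w_i^2=(2|I_i|)^{-1}\iint_{I_i\times I_i}(f(s)-f(s'))^2\,\dd s\,\dd s'$. Also,
the means of $f$ over $I_i$ and $I_{i+1}$ differ by at most $C(w_i+w_{i+1})$, and
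therefore
\begin{equation}\label{local}
 \cE_{[s_i,s_{i+1}]}(f)\leq C\sum_{l\in\ZZ}\ee^{-c|l-i|}w_l^2 .
\end{equation}
These two facts and the reflection symmetries of $f$ give
$\cE_{[0,T]}(f)\asymp\sum_{i=0}^Nw_i^2$. The same argument applies to the kernel
$\ee^{-|u|}$. The upper bound on $\var S$ is contained in \eqref{moment}.

For the lower bound, Lemma \ref{LemMix}(d) provides a compact interval
$\mathcal K\ni0$ in the interior of $\{V<\infty\}$ such that
$\QQ_T(Z_{s_i}\notin\mathcal K)\leq1/4$ for all $i$ and $T$. Condition on the values
of $Z$ at the nodes with odd index. The pieces of $Z$ on $I_i\cap[0,T]$, $i$ even,
are then independent. Each is a Wiener bridge (a Wiener process if $i=N$ in the free
case) reweighted by $\ee^{-\int V}$.

With probability at least $1/2$, the prescribed end values of a given piece lie in
$\mathcal K$. On this event the normalizing constant of the piece is at least $c$, so
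its law is at most $C$ times the unweighted law. Under the unweighted law,
$\int_{I_i\cap[0,T]}f\,\dd Z$ is normal with variance at least $w_i^2/2$. Its
conditional density is therefore at most $C/w_i$, and its conditional variance is at
least $cw_i^2$. Summing gives $\var S\geq c\sum_{i\text{ even}}w_i^2$. Exchanging the
two parities completes the proof.
\proofend

\bigskip

\noindent{\bf Reduction to a density at zero.}
Gauss measures are log-concave (Borell \cite{Bor}). Hence
$(y,x)\mapsto\PP(\|Y+g^\top x\|_p\leq y)$ is log-concave on $(0,\infty)\times\RR^d$.
Let $\varphi_d$ be the standard normal density on $\RR^d$.

If $p=\infty$ and $T=\eps^{-2}$, then $\QQ_T=\PP(\,\cdot\mid\|X\|_\infty\leq\eps)$.
Under this measure $\xi$ has the even log-concave density
$q_\xi(x)=\varphi_d(x)\PP(\|Y+g^\top x\|_\infty\leq\eps)/\PP(\|X\|_\infty\leq\eps)$.
Thus
\begin{equation}\label{redinf}
 Q_\infty(\eps)=(2\pi)^{d/2}q_\xi(0).
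\end{equation}

If $p<\infty$, then $H=\theta\|X\|_p^p$ with $\theta:=a_pT^{1+p/2}$. Take a standard
exponential variable $\eta$, independent of $X$ under $\QQ_T$, and put
\begin{equation}\label{rho}
 \rho:=\big(\|X\|_p^p+\eta/\theta\big)^{1/p}
 =T^{-1/2}\Big(\frac{H+\eta}{a_pT}\Big)^{1/p}.
\end{equation}
Under $\QQ_T$ the pair $(\rho,\xi)$ has the log-concave density
\[
 q_{\rho,\xi}(y,x)=\frac{p\theta y^{p-1}\ee^{-\theta y^p}}{\EE\ee^{-H}}\,
 \varphi_d(x)\,\PP(\|Y+g^\top x\|_p\leq y),\qquad y>0 .
\]
The density $q_\rho$ of $\rho$ is given by the same formula with the last two factors
replaced by $\PP(\|X\|_p\leq y)$. It is log-concave as well. So, for all $T$ and $\eps$,
\begin{equation}\label{redp}
 Q_p(\eps)=(2\pi)^{d/2}\,\frac{q_{\rho,\xi}(\eps,0)}{q_\rho(\eps)} .
\end{equation}
By the choice of $a_p$ we have $\EE V(U_0)=a_p$. Lemma \ref{LemMix}(a),(c) and Lemma
\ref{LemCum} then give, as $T\to\infty$,
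\begin{equation}\label{energy}
 \EE_{\QQ_T}H=a_pT+O(1),\qquad \var_{\QQ_T}H\sim\tau^2T,\qquad
 \tau^2:=\int_\RR\cov(V(U_0),V(U_s))\,\dd s .
\end{equation}
Here $\tau^2>0$, since the integrand is $\langle y,P_{|s|}y\rangle$ with
$y=(V-a_p)\psi\ne0$.

We need two facts about log-concave probability densities on $\RR^m$.
\begin{itemize}
\item[(L1)] There is an absolute constant $C_0$ such that a log-concave density $q$
 with mean $\mu$ and covariance matrix $\Lambda$ satisfies
 \[
  C_0^{-m}\leq q(\mu)\sqrt{\det\Lambda}\leq\sup q\cdot\sqrt{\det\Lambda}\leq C_0^m .
 \]
 The upper bound is the theorem of Klartag and Lehec \cite{KL}. The lower bound
 follows from Fradelizi's inequality $q(\mu)\geq\ee^{-m}\sup q$ \cite{Fra} and the
 entropy bound $\sup q\geq(2\pi\ee)^{-m/2}(\det\Lambda)^{-1/2}$.
\item[(L2)] If laws with log-concave densities $q_n$ converge weakly to a law with a
 density, then this density has a log-concave version $q$, and $q_n\to q$ almost
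 everywhere (Cule and Samworth \cite[Proposition 2]{CS}). By concavity of $\log q_n$,
 the convergence then holds at every interior point of $\{q>0\}$.
\end{itemize}

\medskip

\noindent{\bf Proof of Theorem \ref{ThmOrder}.}
For $v\in\RR^d$ take $f(s):=v^\top h(s/T)$, so that $S=\sqrt T\,v^\top\xi$. By the
cosine expansion, the last integral in Lemma \ref{LemVar} equals
$4T\,v^\top M(T^2)v$. Hence, in the sense of quadratic forms,
\begin{equation}\label{covxi}
 cM(T^2)\leq\cov_{\QQ_T}(\xi)\leq CM(T^2),\qquad T\geq T_0 .
\end{equation}
For $p=\infty$ the theorem follows from \eqref{redinf}, (L1), \eqref{covxi} and
Proposition \ref{ProDet}.

Let $p<\infty$. The function $T\mapsto\EE_{\QQ_T}\rho$ is continuous and does not
depend on $g$. By \eqref{rho} and \eqref{energy} it is asymptotic to $T^{-1/2}$. So,
for $\eps\leq\eps_p$, we can choose $T\in[\frac12\eps^{-2},2\eps^{-2}]$ with
$T\geq T_0$ and $\EE_{\QQ_T}\rho=\eps$. The symmetry $X\mapsto-X$ shows that
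$(\rho,\xi)$ has mean $(\eps,0)$, and that $\rho$ and $\xi$ are uncorrelated.

Apply (L1) to the numerator and the denominator of \eqref{redp}. The variance of
$\rho$ cancels, so $Q_p(\eps)$ is within a factor $C^d$ of
$(\det\cov_{\QQ_T}(\xi))^{-1/2}$. It remains to use \eqref{covxi} and
$\frac14M(\eps^{-4})\leq M(T^2)\leq4M(\eps^{-4})$.
\proofend

\bigskip

Theorem \ref{ThmExact} requires two more lemmas. Put
$\tS_i:=\int_\RR f\,\dd(\chi_iU)$, $i\in\ZZ$, with the stationary process $U$. A prime
on a sum over $i$ means that the terms belonging to endpoints of the time interval
have weight $1/2$.

\begin{Lem}\label{LemStat}
{\rm(a)} If $f:\RR\to\RR$ and $\cE_\RR(f)<\infty$, then, with integer nodes,
$\var\big(\sum_{i\in\ZZ}\tS_i\big)=\cE_\RR(f)$.

\noindent{\rm(b)} If $f\in L^2[0,T]$ is real and extended as above, then
$\sum_{0\leq i\leq N}'\sum_{l\in\ZZ}\EE(\tS_i\tS_l)=\cE_{[0,T]}(f)$.
\end{Lem}

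\noindent{\bf Proof.}
(a) As in Lemma \ref{LemVar}, $\cE_\RR(f)\asymp\sum_iw_i^2$. By \eqref{moment}, both
sides are continuous in the seminorm $(\sum_iw_i^2)^{1/2}$. Functions with
$f'\in C_c^\infty$ are dense for this seminorm. Indeed, $f-f*\chi_0$ and $(f*\chi_0)'$
are in $L^2$, and the seminorm of any $u$ is at most
$C\min(\|u\|_{L^2},\|u'\|_{L^2})$. If $f'\in C_c^\infty$, the sum equals
$-\int f'U\,\dd s$, and the claim follows from \eqref{Fourier} and Plancherel's theorem.

(b) Both sides are continuous on $L^2[0,T]$, so let $f$ be a finite cosine sum. The
function $f'\cdot(R_p*f')$ is even about $0$ and about $T$. Hence the left side is
$\int_0^Tf'\cdot(R_p*f')\,\dd s$. By \eqref{Fourier} and Parseval's identity this is
$\cE_{[0,T]}(f)$.
\proofend

\begin{Lem}\label{LemWeak}
Let $I\subset D_j$ be a bounded interval, and let the laws of processes $Z^n$ on $I$
converge in total variation to that of $U^j|_I$. Suppose that $u_n\to u$ and
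$v_n\to v$ weakly in $L^2(I;\RR^m)$, and that $\int_I(u_n-u)^{\otimes2}\to\Delta$. Then
\[
 \int_Iu_n\,\dd Z^n+\int_Iv_nZ^n\,\dd s\;\longrightarrow\;
 \int_Iu\,\dd U^j+\int_IvU^j\,\dd s+G'
\]
in law, where $G'$ is centered normal with covariance $\Delta$ and independent of $U^j$.
\end{Lem}

\noindent{\bf Proof.}
We may replace $Z^n$ by $U^j$. Use \eqref{SDE}, with time reversed if $j=1$. The paths
of $U^j$ and $(\psi'/\psi)(U^j)$ are continuous. So their integrals against $v_n-v$
and $u_n-u$ tend to $0$ almost surely.

What remains is $\int_I(u_n-u)\,\dd W$. This vector is jointly normal with $W$ and
independent of the initial value. Its covariance with each increment of $W$ tends to
$0$. Hence it is asymptotically independent of every random variable determined by
$W$ and the initial value, and its law tends to that of $G'$.
\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{ThmExact}.}
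Take $T=T_n:=\eps_n^{-2}$ and $f_n(s):=A_nh(s/T)$, and work under $\QQ_T$. Then
\[
 S^{(n)}:=\int_0^Tf_n\,\dd Z=\eps_n^{-1}A_n\xi,\qquad
 \cE_{[0,T]}(f_n)=\eps_n^{-2}A_n\Sigma_p(\eps_n)A_n^\top .
\]
Condition (P1) holds in both parts of the theorem. By Lemma \ref{LemVar},
$\sum_{i=0}^Nw_i^2$ is bounded in $n$. From now on constants may depend on this bound
and on $d$.

\smallskip
\emph{Step 1: selection of points, and proof of (ii).}
Order the nodes of $[0,T]$ by decreasing $w_i$. The $k$th of them, $s^{(k)}_n$, has
$w_i\leq Ck^{-1/2}$. Start from a list of pairwise separated sequences. In part (i)
this is the given list, and in part (ii) it consists of the constants $0$ and $1$.

By a diagonal argument, pass to a subsequence along which any two sequences, taken
from the list or from the $(s^{(k)}_n/T)_n$, are either separated or at distance
$O(1/T)$. For $k=1,2,\dots$, add $(s^{(k)}_n/T)_n$ to the list if it is separated from
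all sequences listed so far. Enumerate the final list by $j=0,1,\dots$, keeping the
labels $0$ and $1$.

Call a node \emph{$m$-inner} if it is at most $m$ steps from the node nearest to
$Tt_{j,n}$ for some $j\leq m$, and \emph{$m$-outer} otherwise. For fixed $k$, the node
$s^{(k)}_n$ is $m$-inner once $m$ and $n$ are large. Hence
\begin{equation}\label{outer}
 \gamma_m:=\limsup_n\,\max\{w_i:\ s_i\text{ is $m$-outer}\}\longrightarrow0,
 \qquad m\to\infty .
\end{equation}
The norm of $h_{n,t}$ in $L^2[-m,m]$ is at most a constant depending on $m$ times the
largest $w_i$ within distance $m+4$ of $Tt$. So the blow-ups at the listed points
converge weakly along a further subsequence, which is (P2). The same bound and
\eqref{outer} give (P3). This proves (ii).

\smallskip
\emph{Step 2: the limit is well defined.}
Assume (P1)--(P3). The listed sequences are separated, and positive semi-definite
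quadratic forms are weakly lower semicontinuous. Therefore
$\sum_j\cE_{D_j}(\phi_j)\leq\Sigma$, that is, $\Gamma\geq0$. In particular, the sum of
the $w_i^2$ over all profiles and all their nodes is finite. Put
$J_j^m:=\int_{D_j}\phi_j\,\dd(\zeta_mU^j)$, which is the sum of the blocks with
$|i|\leq m$. By \eqref{moment} and independence, $J_j^m\to J_j$ and
$\sum_{j\leq m}J_j^m\to\sum_jJ_j$ in every $L^r$.

We shall show that all cumulants of $S^{(n)}$ converge to those of $G+\sum_jJ_j$. It
suffices to do this along a subsequence of any given subsequence. So we may enlarge
the list as in Step 1 and assume \eqref{outer}; the added profiles vanish by (P3).

We may also assume that each $Tt_{j,n}$ is a node. Along a subsequence, moving
$Tt_{j,n}$, $j\geq2$, to the nearest node only translates $\phi_j$ and adds a constant.
This changes neither $\cE_\RR(\phi_j)$ nor the law of $J_j$. Indeed, $U^j$ is
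stationary, and a bounded shift of $\zeta_m$ changes $J_j^m$ by a term bounded in
$L^2$ by the $w_i$ near $\pm m$.

Finally, replacing $f_n$ by $v^\top f_n$, $v\in\RR^d$, we treat $f_n$ as real in Steps
3 and 4.

\smallskip
\emph{Step 3: cumulants of order $r\geq3$.}
Expand $\kappa_r(S^{(n)})=\sum\cum(S_{i_1},\dots,S_{i_r})$ and fix $m$. By Lemma
\ref{LemCum}, the tuples containing an $m$-outer index contribute at most
\[
 C(\gamma_m+o(1))\sum_iw_i^{r-1}\leq C\gamma_m+o(1),
\]
because $r-1\geq2$. The $m$-inner nodes form at most $m+1$ clusters whose distances
tend to infinity. Tuples meeting two clusters contribute $o(1)$.

The tuples inside the $j$th cluster add up to $\kappa_r$ of the sum of the blocks of
that cluster. Shift $Tt_{j,n}$ to the origin and replace $f_n$ by $h_{n,t_{j,n}}$,
which does not change the blocks. Since $T/N\to1$, the sum of the tents of the cluster
and its derivative converge boundedly almost everywhere to $\zeta_m$ and $\zeta_m'$.
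By Lemmas \ref{LemMix}(c) and \ref{LemWeak}, along a subsequence the cluster sum
converges in law to $J_j^m$ plus an independent normal variable. Its moments converge
as well, by \eqref{moment}. A normal summand does not affect $\kappa_r$. Thus
\[
 \limsup_n\Big|\kappa_r(S^{(n)})-\kappa_r\Big(\sum_{j\leq m}J_j^m\Big)\Big|\leq C\gamma_m .
\]
Letting $m\to\infty$ gives $\kappa_r(S^{(n)})\to\kappa_r(\sum_jJ_j)$.

\smallskip
\emph{Step 4: the variance.}
Put $x_i:=\sum_{l=0}^N\EE_{\QQ_T}(S_iS_l)$ and $y_i:=\sum_{l\in\ZZ}\EE(\tS_i\tS_l)$.
By Lemma \ref{LemStat}(b),
\begin{equation}\label{diff}
 \var S^{(n)}-\cE_{[0,T]}(f_n)=\sum_{0\leq i\leq N}x_i-\sideset{}{'}\sum_{0\leq i\leq N}y_i .
\end{equation}
With $i^*:=\min(i,N-i)$, the $i$th terms of the two sums differ by at most
$C\ee^{-ci^*}$. To see this, use Lemma \ref{LemCum} for $|l-i|>i^*/2$, and Lemma
\ref{LemMix}(c) with \eqref{block} for the other $l$. So we may pass to the limit term
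by term at each end of $[0,T]$.

Consider the left end. Let $x_i^\infty$ and $y_i^\infty$ be the same quantities for
$\phi_0$, built from $U^0$ and $U$, and let $r_n:=h_{n,0}-\phi_0$. Lemma
\ref{LemWeak}, applied to pairs of blocks along subsequences, gives for fixed $i$
\[
 x_i=x_i^\infty+\int_0^\infty r_n^2\chi_i\,\dd s+o(1),\qquad
 y_i=y_i^\infty+\int_\RR r_n^2\chi_i\,\dd s+o(1).
\]
Here we summed over $l$, using Lemma \ref{LemCum} and $\sum_l\chi_l=1$. Since $r_n^2$
is even, the two integrals cancel in \eqref{diff}, also for $i=0$.

Now $\sum_{i\geq0}x_i^\infty=\var J_0$. By reversibility and Lemma \ref{LemStat}(a),
$\sum'_{i\geq0}y_i^\infty=\frac12\cE_\RR(\phi_0)=\cE_{D_0}(\phi_0)$. The right end is
treated in the same way; there $r_n$ is even or odd, so $r_n^2$ is again even. For
$j\geq2$ we have $\var J_j=\cE_{D_j}(\phi_j)$. Altogether,
\[
 \var S^{(n)}\longrightarrow\Sigma+\sum_{j=0,1}\big(\var J_j-\cE_{D_j}(\phi_j)\big)
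 =\Gamma+\sum_j\var J_j .
\]

\smallskip
\emph{Step 5: convergence of densities.}
The vectors $S^{(n)}$ are centered and log-concave with bounded covariances, so they
have uniformly bounded exponential moments of some positive order. Steps 3 and 4
therefore imply that $S^{(n)}\to S^\infty:=G+\sum_jJ_j$ in law. By (P1) and Lemma
\ref{LemVar} the covariances stay bounded away from singular matrices. By (L1) the
densities are then uniformly bounded, so $S^\infty$ has a density. By (L2) it has a
log-concave version $q$, which we may take even. The origin is interior to $\{q>0\}$,
so the densities of $S^{(n)}$ at $0$ tend to $q(0)$. For $p=\infty$, \eqref{redinf}
and $S^{(n)}=\eps_n^{-1}A_n\xi$ finish the proof.

Let $p<\infty$, and put $\widetilde H:=T^{-1/2}(H-\EE_{\QQ_T}H)$. It is the sum of the
centered versions of the blocks $T^{-1/2}\int_0^T\chi_iV(Z)\,\dd s$, whose moment norms
are $O(T^{-1/2})$. By Lemma \ref{LemCum}, a joint cumulant of $\widetilde H$ and
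coordinates of $S^{(n)}$ that has order $r\geq3$ and contains $\widetilde H$ is at most
\[
 CT^{-1/2}\sum_{i=0}^N(w_i+T^{-1/2})^{r-1}=O(T^{-1/2}).
\]
Also $\cov(\widetilde H,S^{(n)})=0$ by symmetry. By \eqref{energy} and the method of
moments, $(\widetilde H,S^{(n)})$ converges in law to $(\tau G_0,S^\infty)$, where
$G_0$ is standard normal and independent of $S^\infty$.

By \eqref{rho} and \eqref{energy}, $T(\rho-\eps_n)-\widetilde H/(pa_p)\to0$ in
probability. So (L2) applies at the origin to the log-concave vector
$(T(\rho-\eps_n),S^{(n)})$ and to its first coordinate. The quotient of the two
densities at the origin tends to $q(0)$, and \eqref{redp} gives the assertion.
\proofend

\begin{Rem}\label{RemDen}
For $p<\infty$ and $T=\eps^{-2}$, Step 5 shows that
$q_\rho(\eps)\sim pa_pT/(\tau\sqrt{2\pi})$. Also $\EE\ee^{-H}=\ee^{-E_0T}N_T$ in the
free case, with an extra factor $\sqrt{2\pi T}$ in the tied case. The formula for
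$q_\rho$ then recovers the known asymptotics of the denominator in \eqref{defY}:
\[
 \PP(\|X\|_p\leq\eps)\sim\ee^{-(E_0-a_p)/\eps^2}\cdot
 \begin{cases}
 \eps\,\psi(0)\big(\int\psi\big)/(\tau\sqrt{2\pi})&\text{(free)},\\
 \psi(0)^2/\tau&\text{(tied)}.
 \end{cases}
\]
\proofend
\end{Rem}

\noindent{\bf Proof of Corollary \ref{CorGauss}.}
Given $\eps_n\downarrow0$, take a subsequence as in Theorem \ref{ThmExact}(ii), so
that $\Sigma=I_d$. Up to an affine function, the primitive of $h_{n,t}$ is
$\eps_n^{-1}\Sigma_p(\eps_n)^{-1/2}g(t+\eps_n^2s)$. By \eqref{Zyg}, the primitive of
each profile has vanishing second differences of step at most $1$. So each profile is
constant, and it is zero because its mean over $[-1,1]$ is zero. Thus $q$ is the
standard normal density, which gives the first claim.

Under the assumptions of the second claim, the extended $h$ is in $H^1_{\rm loc}(\RR)$.
Dominated convergence and \eqref{Fourier} give
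$\eps^{-4}\Sigma_p(\eps)\to\sigma_p^2\int_0^1(g'')^{\otimes2}$. This limit is
nonsingular, since no nontrivial combination of the coordinates of the extended $h$ is
constant. The second difference in \eqref{Zyg} is at most
$\delta^{3/2}\|g''\|_{L^2[t-\delta,t+\delta]}=o(\eps^3)$, uniformly in $t$. So
\eqref{Zyg} holds.
\proofend

\bigskip

For the remaining corollaries we use the following observation. Fix finitely many
points $t_j\in[0,1]$, including $0$ and $1$, and let $\delta(s):=\min_j|s-Tt_j|$.
Suppose that the blow-ups at the $t_j$ converge strongly in $L^2_{\rm loc}$ and that
\begin{equation}\label{dom}
 w_i\leq C(1+\delta(s_i))^{-3/4},\qquad 0\leq i\leq N .
\end{equation}
Then (P2) and (P3) hold. By \eqref{local} and dominated convergence,
$\cE_{[0,T]}(f_n)\to\sum_j\cE_{D_j}(\phi_j)$. So (P1) holds with $\Gamma=0$, unless
some $v\ne0$ makes all the $v^\top\phi_j$ constant.

\bigskip

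\noindent{\bf Proof of Corollary \ref{CorBL}.}
If $g'(1)=0$, combine Corollary \ref{CorGauss}, \eqref{classical} and \eqref{sigma}.
If $g'(1)\ne0$, take $A_n=1$. Then $w_i\leq C/T$ for $i<N$, so \eqref{dom} holds. The
profiles are $\phi_0=0$ and $\phi_1(s)=-g'(1)\sign s$. Hence $J_1=g'(1)U^1_0$, and
$U^1_0$ has density $\frac\pi4\cos\frac{\pi x}2$. Theorem \ref{ThmExact} gives
$Q_\infty(\eps)\sim\sqrt{2\pi}\,\pi/(4|g'(1)|\eps)$. It remains to use \eqref{classical}.
\proofend

\bigskip

\noindent{\bf Proof of Corollary \ref{CorGOF}.}
Write $T=\eps^{-2}$, $f(s)=A\,h(s/T)$ and $\delta=\min(s,T-s)$. Suppose that a
coordinate of $f$ satisfies
\begin{equation}\label{deriv}
 |f'(s)|\leq C(\delta^{-3/4}+\delta^{-5/4}),\qquad
 f'(s)\to\frac{\alpha_0}s,\qquad f'(T-s)\to\frac{\alpha_1}s\quad(s>0).
\end{equation}
Then \eqref{dom} holds for this coordinate, and its blow-ups at $0$ and $1$ converge
strongly in $L^2_{\rm loc}$ by dominated convergence. Integration by parts shows that
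its limit variable is $-\alpha_0J-\alpha_1J'$, where $J$ comes from $U^0$ and $J'$
from $U^1$. We say that the coordinate has \emph{type} $(\alpha_0,\alpha_1)$.

\emph{Exponential.} Here $h(t)=-\log(1-t)-1$. With $A=1$ the type is $(0,1)$.

\emph{Normal.} With $x=\Phi^{-1}(t)$ we have $h=(x,(x^2-1)/\sqrt2)$. As $t\downarrow0$,
\[
 \frac{\dd x}{\dd t}\sim\frac1{t\sqrt{2\log(1/t)}},\qquad
 \frac{\dd}{\dd t}\,\frac{x^2-1}{\sqrt2}\sim-\frac{\sqrt2}t,
\]
and the behavior at $1$ follows by symmetry. With
$A=\operatorname{diag}(2\sqrt{\log(1/\eps)},2^{-1/2})$, the two coordinates satisfy
\eqref{deriv} with types $(1,1)$ and $(-1,1)$. Each limit coordinate has the law of
$J+J'$, and their joint density at $0$ is $b_p^2/(4\pi)$.

\emph{Weibull.} With $x=-\log(1-t)$, the scores are $l_1=x-1$ and
$l_2=1+(1-x)\log x$. Their Gram determinant is $\pi^2/6$. Choose $A$ such that
$f=(l_1,\,l_2+(1+\log\log T)\,l_1)$; then $|\det A|=\pi/\sqrt6$. We have
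\[
 f'(s)=\frac1{T-s}\Big(1,\ \frac1x+\log\frac{\log T}x\Big),\qquad x=\log\frac T{T-s}.
\]
So \eqref{deriv} holds with types $(0,1)$ and $(1,0)$, and $q(0)=b_p^2/(2\pi)$.

\emph{Laplace.} Here $h=(\sign(t-\frac12),\,-\log(2\min(t,1-t))-1)$. Take $A=I_2$ and
add the point $t_2=\frac12$. The first coordinate has a single nonzero profile,
$\sign s$ at $t_2$, and its limit variable is $-2U^2_0$. The second has type $(-1,1)$.
The two limits are independent, so $q(0)=\frac12\psi(0)^2\,\tb_p/\sqrt{2\pi}$.

\emph{Logistic.} Here
\[
 h=\Big(\sqrt3\,(2t-1),\ \frac3{\sqrt{3+\pi^2}}\Big((2t-1)\log\frac t{1-t}-1\Big)\Big).
\]
Take $A=\operatorname{diag}(\eps^{-1},\frac13\sqrt{3+\pi^2})$. The second coordinate
has type $(-1,1)$. The first has $w_i\leq C\eps$, so all its profiles vanish, and its
entry in $\cE_{[0,T]}(f)$ tends to $12\sigma_p^2$. By \eqref{local}, \eqref{dom} and
the Cauchy--Schwarz inequality on each cell, the mixed entry is
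$O(\eps T^{1/4})\to0$. Hence $\Gamma=\operatorname{diag}(12\sigma_p^2,0)$ and
$q(0)=\tb_p/(2\pi\sqrt{12}\,\sigma_p)$.

In all these cases Theorem \ref{ThmExact}(i) gives the entry of the table.

\emph{Cauchy.} Here $h=\sqrt2\,(-\sin2\pi t,\cos2\pi t)$ and
$\int_0^1(g'')^{\otimes2}=4\pi^2I_2$. Apply Corollary \ref{CorGauss}.
\proofend

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{Comparison with the results of Nazarov and Petrova}

Nazarov \cite{Naz} and Petrova \cite{Pet} study finite-dimensional perturbations of
general Gauss functions in the $L^2$-norm. For our $X$ and $d=1$ their processes have
the form $X-\alpha g\xi$. If $\alpha\ne1$, the law of such a process is equivalent to
that of $X$. Comparison of equivalent Gauss measures is also the method of the recent
paper of Wang and Dorogovtsev \cite{WD}. Our process is the \emph{critical} case
$\alpha=1$, in which the two laws are singular.

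For $p=2$ our constants can be computed. We have $a_2=1/8$, and $\psi^2$ is the
standard normal density. The process $U$ is an Ornstein--Uhlenbeck process with
$R_2(s)=\ee^{-|s|/2}$. Hence $\sigma_2=2$, and for $d=1$ Corollary \ref{CorGauss} gives
\[
 Q_2(\eps)\sim\frac1{2\eps^2\|g''\|_2}.
\]
This is the smooth critical case treated in \cite{Naz}. Moreover, $J$ is normal. The
sine transform gives
\[
 \var J=\frac2\pi\int_0^\infty\frac{(\pi/2)^2}{\nu^2+1/4}\,\dd\nu=\frac{\pi^2}2,
 \qquad\text{so}\qquad b_2=\frac{\sqrt2}\pi,\quad\tb_2=\frac1\pi .
\]
For $p=2$, the three normal rows of Corollary \ref{CorGOF} have the orders found from
eigenvalue asymptotics in \cite{NP1}. Further families are treated in this way in
\cite{Pet}. By Theorem \ref{ThmOrder}, each such $L^2$ computation also gives the
order of $Q_p$ for every $p\in[1,\infty]$.

\end{document}
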